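\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{Accelerated Compact Matrices for Strongly Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general rank-2 update of Dennis and Mor\'e, and its compact representation by Brust, contain one free vector per iteration. We show that this freedom suffices for acceleration. Consider a strongly convex function of $d$ variables with a Lipschitz gradient, where both constants are known and have ratio $\kappa$. We construct vectors for which the matrices are positive definite and the plain quasi-Newton iteration, with one secant pair and exact line-search, reduces the error by a factor $\epsilon$ in $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations. Other vectors give $\mathcal O(d\log(\kappa/\epsilon))$ iterations. The vectors are deterministic if $d\ge4$ and a Lipschitz constant of the Hessian is known; that constant does not enter the bounds. With no assumption on the Hessian, random vectors give the same bounds in expectation for $d\ge5$. The deterministic bounds extend to every strong Wolfe line-search at the cost of one logarithmic factor. The construction uses very short steps and assumes exact arithmetic.
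\end{abstract}

\noindent\textbf{Key words.} compact representation, limited-memory, quasi-Newton, secant equation, line-search, acceleration, randomization, iteration complexity

\smallskip
\noindent\textbf{MSC codes.} 65K05, 68Q25, 90C25, 90C53, 90C60

\section{Introduction}
Regularized regression and classification lead to problems
\begin{equation}\label{eq:main}
\underset{w\in\R^d}{\text{minimize}}\ f(w)
\end{equation}
in which $f$ is $\mu$-strongly convex and the gradient $g=\nabla f$ is $L$-Lipschitz. We assume these two properties throughout and write $\kappa=L/\mu$. Two groups of methods compete on such problems. The accelerated gradient method (Nesterov \cite{Nes83}) reduces the error by a factor $\epsilon$ in $\mathcal O(\sqrt\kappa\log(1/\epsilon))$ iterations, which is the best possible order in large dimensions (Nemirovsky and Yudin \cite{NY83}). Quasi-Newton methods, such as L-BFGS (Liu and Nocedal \cite{LN89}), are often preferred in practice, although their known guarantees are weaker in this respect.

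Compact representations (Byrd, Nocedal and Schnabel \cite{BNS94}) make quasi-Newton matrices affordable when $d$ is large. Brust \cite{Bru24} extended them to a family of updates with an arbitrary vector in every iteration, and suggested that new methods be found by choosing these vectors, possibly at random. This raises the question of how good a member of the family can be. In particular, can the vectors alone give the quasi-Newton iteration the complexity of an accelerated method? We show that they can, under the conditions listed in Section~\ref{sec:contrib}.

\subsection{Notation}
Norms are Euclidean. The minimizer is $w_*$ and the error is $\Delta(w)=f(w)-f(w_*)$. For iterates $w_k$ we put $g_k=g(w_k)$, $s_k=w_{k+1}-w_k$ and $y_k=g_{k+1}-g_k$. Without an index, $w$ and $g$ are the current iterate and gradient, and $(s,y)$ is the most recent pair. We take $\kappa\ge2$ and $0<\epsilon\le1/2$, and $k_\epsilon$ is the first index with $\Delta(w_k)\le\epsilon\Delta(w_0)$. A method stops if a gradient vanishes, so gradients are assumed to be nonzero. Constants in $\mathcal O(\cdot)$ depend only on the line-search parameters.

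\section{Unconstrained Optimization}
We study the iteration
\begin{equation}\label{eq:iter}
w_{k+1}=w_k-\alpha_kH_kg_k,\qquad H_k=H_k^T\succ0,\qquad H_{k+1}y_k=s_k.
\end{equation}
The step length is determined by a line-search over which the method has no control. It is either \emph{exact}, or it returns an arbitrary $\alpha_k>0$ that satisfies the \emph{strong Wolfe} conditions
\[
f(w_{k+1})\le f(w_k)+c_1g_k^Ts_k,\qquad |g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|,\qquad 0<c_1<c_2<1 .
\]
In both cases
\begin{equation}\label{eq:ls}
|g_{k+1}^Ts_k|\le c_2|g_k^Ts_k|,\qquad
f(w_k)-f(w_{k+1})\ge\frac{c_0}{L}\,\frac{(g_k^Ts_k)^2}{\|s_k\|^2}.
\end{equation}
For an exact search $c_2=0$ and $c_0=1/2$. For a Wolfe search $c_0=c_1(1-c_2)$, because $(1-c_2)|g_k^Ts_k|\le y_k^Ts_k\le L\|s_k\|^2$. We also use the standard inequalities
\begin{equation}\label{eq:std}
\mu\|s\|^2\le s^Ty,\quad \|y\|\le L\|s\|,\quad
\tfrac\mu2\|w-w_*\|^2\le\Delta(w),\quad
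2\mu\Delta(w)\le\|g(w)\|^2\le2L\Delta(w).
\end{equation}

Explicit global rates for BFGS are due to Jin, Jiang and Mokhtari \cite{JJM24}, Rodomanov \cite{Rod24}, and Ding, Jin, Yang and Zhou \cite{DJYZ26}. The linear rates amount to $\mathcal O(\kappa\log(1/\epsilon))$ iterations, and the superlinear rates involve the dimension and the regularity of the Hessian. For nonlinear conjugate gradients with exact line-search, Das Gupta, Freund, Sun and Taylor \cite{DFST23} computed examples of a few steps that show no gain over steepest descent. Accelerated rates have been obtained by leaving the form \eqref{eq:iter}. Jiang and Mokhtari \cite{JM23} use a proximal extragradient scheme, Scieur \cite{Sci23} uses cubic regularization, and Karimi and Vavasis \cite{KV21} switch between conjugate gradient and accelerated gradient steps. We know of no published bound of order $\sqrt\kappa\log(1/\epsilon)$ for a method \eqref{eq:iter} that holds for nonquadratic functions uniformly in $d$.

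\subsection{Compact Representation}
Let $\bar H$ be symmetric and $r=s-\bar Hy$. For any $v$ with $v^Ty\neq0$, the update of Dennis and Mor\'e \cite[eq.~7.24]{DM77} is
\begin{equation}\label{eq:update}
H=\bar H+\frac{rv^T+vr^T}{v^Ty}-\frac{r^Ty}{(v^Ty)^2}vv^T
=\bar H+\bmat{v&r}\bmat{0&v^Ty\\ v^Ty&r^Ty}^{-1}\bmat{v^T\\ r^T}.
\end{equation}
It satisfies $Hy=s$. The choice $v=s$ gives BFGS, and $v=y$ gives Greenstadt's formula. Brust \cite[Theorem~3.1]{Bru24} represents any number of such updates in compact form, and the last expression in eq.~\eqref{eq:update} is the case of one pair. Except in Corollary~\ref{cor:full}, we use only this case:
\begin{equation}\label{eq:memone}
H_0=\frac2\mu I,\qquad H_k\text{ from eq.~\eqref{eq:update} with }(s,y)=(s_{k-1},y_{k-1}),\quad \bar H=\frac{2s^Ts}{s^Ty}I.
\end{equation}
A method is thus specified by its vectors $v$.

No vector can produce an arbitrary direction. Symmetry and the secant equation give
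\begin{equation}\label{eq:conj}
y^T(Hg)=s^Tg,
\end{equation}
which is the conjugacy condition of Perry \cite{Per78}. After an exact search the next step must be orthogonal to $y$. If $y$ is almost parallel to $g$, every available step is almost tangent to the level set. In two variables only one descent direction remains, so that all vectors give the same iterates (see Diao \cite[Lemma~2]{Dia26}). Within the Broyden class with full memory, Dixon \cite{Dix72} showed that exact searches make the choice of update irrelevant in every dimension.

\subsection{Contributions}\label{sec:contrib}
We prove that the family \eqref{eq:update} behaves in the opposite way once a few more dimensions are available. A small number of short steps, each obeying eq.~\eqref{eq:conj}, makes $y$ almost orthogonal to any prescribed direction. The method can then search along that direction to any accuracy (Theorem~\ref{thm:sweep}). This gives the bounds in Table~\ref{tab:main} (Theorem~\ref{thm:acc}).

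\begin{table}[ht]
\centering\small
\begin{tabular}{|c l l c c|}
\hline
setting & further assumptions & vectors & exact search & strong Wolfe search\\
\hline
(A) & $d\ge4$, $\nabla^2f$ is $M$-Lipschitz & deterministic & $\sqrt\kappa\log\frac1\epsilon$ & $\sqrt\kappa\log\kappa\log\frac1\epsilon$\\[2pt]
(B) & $d\ge5$, exact search & random & $\sqrt\kappa\log\frac1\epsilon$ & not covered\\[2pt]
(C) & $d\ge d_0$, with $d_0=\mathcal O(\kappa^{33})$ & random & $\sqrt\kappa\log\frac1\epsilon$ & $\sqrt\kappa\log\kappa\log\frac1\epsilon$\\[2pt]
\hline
\end{tabular}
\caption{Order of the bound on $k_\epsilon$ in (A), and on its expectation in (B) and (C). The method is given $\mu$, $L$ and the line-search parameters, and in (A) also $M$.}
\label{tab:main}
\end{table}

In settings (A) and (B), other vectors need $\mathcal O(d\log(\kappa/\epsilon))$ exact searches (Corollary~\ref{cor:cut}). The results for exact searches also hold for the full recursion without any rescaling (Corollary~\ref{cor:full}).

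The outer schemes that select the directions are known, and are credited where they are used. What is new is their execution inside iteration \eqref{eq:iter}. We count iterations in exact arithmetic, and we assume that the line-search cannot foresee future random numbers.

\section{Choice of Vectors}
Let
\[
h=g-\frac{y^Tg}{y^Ty}y .
\]
We call an iterate $w_k$ with $k\ge1$ \emph{free} if $h\ne0$, and \emph{locked} otherwise. After an exact search the iterate is free, since $s^Tg=0<s^Ty$. At a locked iterate $g_k$ is a multiple of $y_{k-1}$, and hence of $g_{k-1}$. The secant equation and eq.~\eqref{eq:ls} then imply
\begin{equation}\label{eq:locked}
s_k\text{ is parallel to }s_{k-1},\qquad \|g_k\|\le c_2\|g_{k-1}\|.
\end{equation}
A direction $p$ is \emph{admissible} if $y^Tp=0$ and $g^Tp<0$. The first lemma turns an admissible direction into a vector $v$.

\begin{lemma}\label{lem:vector}
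Let $\bar H\succ0$ satisfy $s^T\bar H^{-1}s<s^Ty$, and let $b=\bar Hy-s$. Then $v=b$ gives a positive definite matrix in eq.~\eqref{eq:update}. Moreover, for every admissible $p$ and every $\lambda>g^T\bar Hg/|g^Tp|$ there is a $v$ with $v^Ty>0$ for which $H\succ0$ and
\begin{equation}\label{eq:ptilde}
-Hg=\lambda\tilde p,\qquad \tilde p=p-\frac{s^Tg}{\lambda\,s^Ty}\,s .
\end{equation}
\end{lemma}
\begin{proof}
We have $b^Ty-b^T\bar H^{-1}b=s^Ty-s^T\bar H^{-1}s>0$. Hence $b^Ty>0$, and $\tilde H=\bar H-bb^T/b^Ty$ satisfies $0\prec\tilde H\preceq\bar H$ and $\tilde Hy=s$. This is eq.~\eqref{eq:update} with $v=b=-r$.

Put $e=-\lambda\tilde p-\tilde Hg$. Then $e^Ty=s^Tg-g^Ts=0$ and $e^Tg\ge\lambda|g^Tp|-g^T\bar Hg>0$. Thus $H=\tilde H+ee^T/e^Tg$ is positive definite, $Hy=s$ and $Hg=-\lambda\tilde p$. To identify $v$, let
\[
\hat b=\frac{b}{\sqrt{b^Ty}},\qquad \hat e=\frac{e}{\sqrt{e^Tg}},\qquad v=\hat e+\hat b,\qquad a=\frac{\hat e-\hat b}{2}.
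\]
Then $v^Ty>0$ and $H-\bar H=av^T+va^T$. Multiplication by $y$ gives $r=(v^Ty)a+(a^Ty)v$ and $r^Ty=2(v^Ty)(a^Ty)$. Solving these equations for $a$ yields eq.~\eqref{eq:update}.
\end{proof}

The matrix $\bar H$ in eq.~\eqref{eq:memone} satisfies the hypothesis. At locked iterates we always take $v=b$. At free iterates it is now enough to name an admissible $p$. With an exact search $\tilde p=p$. With a Wolfe search $g^T\tilde p\le g^Tp$, and a large $\lambda$ brings $\tilde p$ as close to $p$ as we wish.

The next lemma is the core of the construction. We write
\[
\Lambda=\frac{8\kappa}{1-c_2}.
\]

\begin{lemma}\label{lem:reset}
Let $w$ be a free iterate, $u$ a unit vector, $0<\eta\le1$ and $\bar\rho>0$. In setting \textup{(C)} assume $d\ge(17\Lambda^2/\eta)^8$. The vectors can be chosen so that the next four \textup{(A)}, five \textup{(B)} or two \textup{(C)} iterates are free and lie within $\bar\rho$ of $w$. The last pair satisfies
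\begin{equation}\label{eq:test}
|u^Ty|\le\eta L\|s\|
\end{equation}
with certainty in \textup{(A)}, and with probability at least $1/2$, given the past, in \textup{(B)} and \textup{(C)}.
\end{lemma}
\begin{proof}
Setting (A) is treated in Section~\ref{sec:probes}, and settings (B) and (C) in Appendices~\ref{app:B} and~\ref{app:C}.
\end{proof}

We call the iterations of Lemma~\ref{lem:reset} \emph{probes}. They allow the method to search along any line.

\begin{theorem}\label{thm:sweep}
Let $w$ be a free iterate with gradient $g$, let $u$ be a unit vector, and let $0<\delta\le1$. In setting \textup{(C)} assume $d\ge(68\kappa\Lambda^2/\delta)^8$. The vectors can be chosen so that iteration \eqref{eq:iter} performs the following \emph{sweep}.
\begin{enumerate}
\item Probes lead to a point $w'$ with gradient $g'$ and $\|w'-w\|\le\delta\|g\|/L$. There are four probes in \textup{(A)}, and at most ten in expectation in \textup{(B)} and \textup{(C)}.
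\item For a unit vector $\hat u$ with $\|\hat u-u\|\le\delta$, one iteration is made on the line $w'+\R\hat u$. It is omitted only if $g'^T\hat u=0$. Further iterations on this line follow for as long as the iterates are locked.
\end{enumerate}
If part 2 ends after $m$ iterations, where we count $m=1$ if it is omitted, then the final iterate is free and its gradient satisfies $|g_+^T\hat u|\le c_2^m|g'^T\hat u|$. With an exact search $m=1$, and the final iterate minimizes $f$ on the line.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:reset} with $\eta=\delta/(4\kappa)$ until the computable test \eqref{eq:test} is passed. In the $i$th attempt use $\bar\rho=2^{-i}\delta\|g\|/L$. One attempt suffices in (A), and otherwise the expected number is at most two. This gives part 1.

For the last pair put $p=u-(u^Ty/s^Ty)s$. Then $y^Tp=0$, and $\|p-u\|\le\eta\kappa=\delta/4$ by eq.~\eqref{eq:std}. If $g'^Tp=0$, take $\hat u=p/\|p\|$ and stop. Otherwise one of $\pm p$ is admissible. Lemma~\ref{lem:vector} then gives a step parallel to a vector within $\delta/4$ of $p$. That vector is within $\delta/2$ of $u$, so its normalization $\hat u$ is within $\delta$ of $u$. The remaining claims follow from eqs.~\eqref{eq:locked} and~\eqref{eq:ls}.
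\end{proof}

We combine sweeps into a \emph{search toward a point} $z$ with accuracy $\chi\in(0,1)$. Let $n$ be the least positive integer with $c_2^n\le\chi$, and put $\delta=\chi/(3n)$. If $z=w$, nothing is done. Otherwise we fix $u=(z-w)/\|z-w\|$ and make sweeps along $u$ until their counts $m$ add up to at least $n$. With an exact search $n=1$, and this is a single sweep.

\begin{lemma}\label{lem:search}
\textup{(i)} Let a search toward $z$ start at a free iterate with error at most $\Delta$, and put $R=\sqrt{2\Delta/\mu}$ and $G=\sqrt{2L\Delta}$. Its final iterate $\bar w$ and gradient $\bar g$ satisfy
\begin{equation}\label{eq:search}
\bar g^T(\bar w-z)\le2\chi G\big(\|\bar w-z\|+R\big).
\end{equation}
\textup{(ii)} Let $\kappa\chi^2\le1/2$. Suppose that a method starts at the first free iterate, and has error at most $\epsilon\Delta(w_0)$ whenever it completes $S$ searches or single sweeps. Then $\E\,k_\epsilon=\mathcal O\big(n(S+\log(1/\epsilon))\big)$. In setting \textup{(A)} the bound holds for $k_\epsilon$ itself.
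\end{lemma}
\begin{proof}
(i) Since $f$ decreases, all iterates of the search satisfy $\|w-w_*\|\le R$ and $\|g\|\le G$. In a sweep $\|g'-g\|\le\delta G$, so that
\[
|g_+^Tu|\le c_2^m\big(|g^Tu|+2\delta G\big)+\delta G\le c_2^m|g^Tu|+3\delta G .
\]
There are at most $n$ sweeps, and therefore $|\bar g^Tu|\le(c_2^n+3n\delta)G\le2\chi G$. A sweep increases the distance from the line $z+\R u$ by at most $\delta G/L+2\delta R\le3\delta R$. The final distance is thus at most $\chi R$. Splitting $\bar w-z$ into its components parallel and orthogonal to $u$ gives eq.~\eqref{eq:search}.

(ii) A search or single sweep has at most $10n$ probes in expectation, and at most $4n$ in (A). It has at most $n$ other iterations, apart from one final run of locked iterates. Together with the run that may follow the first iteration, there are at most $S+1$ such runs. If $w_{k+1},\dots,w_{k+n}$ are locked, then eqs.~\eqref{eq:std} and~\eqref{eq:locked} give $\Delta(w_{k+n})\le\kappa\chi^2\Delta(w_k)\le\Delta(w_k)/2$. Before index $k_\epsilon$ there are hence at most $T=\lceil\log_2(1/\epsilon)\rceil$ disjoint groups of this kind. Up to that index the runs contain at most $n(S+1+T)$ iterates, even if one of them never ends.
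\end{proof}

We can now prove the main result. The outer scheme alternates a search toward an auxiliary point with a gradient step. It is a constant-weight, restarted form of the line-search acceleration in Nesterov, Gasnikov, Guminov and Dvurechensky \cite{NGGD21}, whose idea goes back to Nemirovsky (see \cite{NY83}).

\begin{theorem}\label{thm:acc}
In each setting of Table~\ref{tab:main} there is a choice of the vectors in eq.~\eqref{eq:memone} for which all matrices $H_k$ are positive definite and, from every starting point,
\[
\E\,k_\epsilon=
\begin{cases}
\mathcal O\big(\sqrt\kappa\,\log(1/\epsilon)\big)&\text{for an exact search},\\
\mathcal O\big(\sqrt\kappa\,\log\kappa\,\log(1/\epsilon)\big)&\text{for any strong Wolfe search, in \textup{(A)} and \textup{(C)}}.
\end{cases}
\]
In \textup{(A)} the vectors are deterministic and the bounds hold for $k_\epsilon$ itself. The bounds do not depend on $d$ or $M$.
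\end{theorem}
\begin{proof}
Define
\[
N=\big\lceil4(1+1/c_0)\sqrt\kappa\,\big\rceil,\qquad \omega=\frac1{\sqrt{\mu L}},\qquad \chi=\frac1{16\sqrt\kappa\,(N+2)},
\]
and let $n$ and $\delta$ belong to $\chi$ as above. From the first free iterate on, the method runs in epochs. An epoch sets $z_0$ to the current iterate and does the following for $j=1,\dots,N$.
\begin{enumerate}
\item Search toward $z_{j-1}$. Call the final iterate $\bar w_j$ and its gradient $\bar g_j$.
\item Make one sweep along $u=-\bar g_j/\|\bar g_j\|$ with accuracy $\delta$.
\item Put $z_j=z_{j-1}-\omega\bar g_j$.
\end{enumerate}
Step 3 only updates a stored vector; it requires no evaluation of $f$ or $g$.

We show that an epoch halves the error. Let $\Delta=\Delta(z_0)$, and let $R$ and $G$ be as in Lemma~\ref{lem:search}. Then $\omega G=R$ and $GR=2\sqrt\kappa\Delta$. We have $\|z_{j-1}-z_0\|\le(N-1)R$ and $\|\bar w_j-z_0\|\le2R$, so eq.~\eqref{eq:search} gives
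\begin{equation}\label{eq:a1}
\bar g_j^T(\bar w_j-z_{j-1})\le2\chi(N+2)GR=\Delta/4 .
\end{equation}
In step 2, $|g'^T\hat u|\ge(1-2\delta)\|\bar g_j\|\ge\|\bar g_j\|/\sqrt2$. By eq.~\eqref{eq:ls} this sweep lowers $f$ by at least $c_0\|\bar g_j\|^2/(2L)$. No iteration increases $f$, and therefore $\sum_j\|\bar g_j\|^2\le2L\Delta/c_0$. Step 3 implies
\[
\bar g_j^T(z_{j-1}-w_*)=\frac{\|z_{j-1}-w_*\|^2-\|z_j-w_*\|^2}{2\omega}+\frac\omega2\|\bar g_j\|^2 .
\]
Summation yields
\begin{equation}\label{eq:a2}
\sum_{j=1}^N\bar g_j^T(z_{j-1}-w_*)\le\frac{R^2}{2\omega}+\frac{\omega L\Delta}{c_0}=\Big(1+\frac1{c_0}\Big)\sqrt\kappa\,\Delta\le\frac{N\Delta}4 .
\end{equation}
Convexity gives $\Delta(\bar w_j)\le\bar g_j^T(\bar w_j-w_*)$. By eqs.~\eqref{eq:a1} and~\eqref{eq:a2}, the mean of the errors $\Delta(\bar w_j)$ is at most $\Delta/2$. The error at the end of the epoch is no larger than this mean.

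Lemma~\ref{lem:search}(ii) now applies with $S=2N\lceil\log_2(1/\epsilon)\rceil$. Here $n=1$ for an exact search and $n=\mathcal O(\log\kappa)$ for a Wolfe search. Finally $1/\delta=\mathcal O(\kappa\log\kappa)$, so the dimension needed in (C) is $d_0=(68\kappa\Lambda^2/\delta)^8=\mathcal O(\kappa^{33})$.
\end{proof}

Quadratic functions satisfy the Hessian assumption in (A), and on a quadratic an exact step can be computed from one more gradient. The lower bound for quadratics in \cite{NY83} therefore shows that no deterministic choice of vectors based on first-order information has a smaller order, uniformly in $d$, than the first bound of Theorem~\ref{thm:acc}.

\subsection{Implications}
Equation~\eqref{eq:search} provides, up to a small error, a cutting plane through any chosen point. The iteration can therefore carry out the center of gravity method of Levin \cite{Lev65} and Newman \cite{New65}. The dependence on $\kappa$ then becomes logarithmic.

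\begin{corollary}\label{cor:cut}
In settings \textup{(A)} and \textup{(B)} there is a choice of the vectors in eq.~\eqref{eq:memone} with positive definite matrices and $\E\,k_\epsilon=\mathcal O(d\log(\kappa/\epsilon))$ for an exact search. In \textup{(A)} the bound holds for $k_\epsilon$ itself, and $k_\epsilon=\mathcal O(d\log^2(\kappa/\epsilon))$ for any strong Wolfe search. The vectors depend on $\epsilon$.
\end{corollary}
\begin{proof}
Let $w$ be the first free iterate and $\Delta=\Delta(w)$, and let $R$ and $G$ be as in Lemma~\ref{lem:search}. Let $K_0$ be the ball around $w$ of radius $R_0=\|g(w)\|/\mu$. Then $R\le R_0\le G/\mu$ and $w_*\in K_0$. For $j=1,2,\dots$ search toward the centroid $z_j$ of $K_{j-1}$ with $\chi=\epsilon/(32\kappa)$, and put
\[
K_j=\{x\in K_{j-1}:\bar g_j^T(x-z_j)\le0\}.
\]
Since $\|\bar w_j-z_j\|\le3R_0$, eq.~\eqref{eq:search} gives $\bar g_j^T(\bar w_j-z_j)\le8\chi GR_0\le\epsilon\Delta/2$.

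By Gr\"unbaum's theorem \cite{Gru60}, each side of a hyperplane through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Let $\theta=\sqrt\epsilon/(3\kappa)$ and $S=\lceil3d\log(1/\theta)\rceil$. Then $\vol K_S<\theta^d\vol K_0$. Hence some point $x$ of $w_*+\theta(K_0-w_*)$ is removed at a step $j\le S$, and
\[
\Delta(\bar w_j)\le\Delta(x)+\bar g_j^T(\bar w_j-x)\le\frac L2(2\theta R_0)^2+\frac{\epsilon\Delta}2\le\Big(4\kappa^2\theta^2+\frac\epsilon2\Big)\Delta\le\epsilon\Delta .
\]
Apply Lemma~\ref{lem:search}(ii) with $n=1$ or $n=\mathcal O(\log(\kappa/\epsilon))$.
\end{proof}

With exact searches, the rescaling in eq.~\eqref{eq:memone} can be dropped.

\begin{corollary}\label{cor:full}
For an exact search, Theorems~\ref{thm:sweep} and~\ref{thm:acc} and Corollary~\ref{cor:cut} also hold for the full recursion, in which $H_0=(2/\mu)I$ and $H_k$ is given by eq.~\eqref{eq:update} with $\bar H=H_{k-1}$.
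\end{corollary}
\begin{proof}
Take $\lambda$ in Lemma~\ref{lem:vector} so large that $\|H_kg_k\|>\|g_k\|/\mu$; this also holds for $k=0$. From $\mu\|s_k\|^2\le s_k^Ty_k=-g_k^Ts_k$ we obtain $\|s_k\|\le\|g_k\|/\mu$, and so $\alpha_k<1$. Then $s_k^TH_k^{-1}s_k=\alpha_ks_k^Ty_k<s_k^Ty_k$. By induction Lemma~\ref{lem:vector} applies in every iteration, and it produces the same directions as before.
\end{proof}

\subsection{Probing Steps}\label{sec:probes}
We turn to the proof of Lemma~\ref{lem:reset}. Here and in the appendices we divide $f$ by $L$, so that $L=1$ and $\mu=1/\kappa$. We place the origin at the iterate where the probes start, and denote the values of $g$, $h$ and $y$ at that moment by $g^0$, $h^0$ and $y^0$. Two parameters will be chosen with
\begin{equation}\label{eq:rho}
0<\sigma\le\frac1{5\kappa},\qquad 0<\rho\le\min\Big\{\bar\rho,\ \frac{\sigma\|h^0\|}{16\kappa}\Big\}.
\end{equation}

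Although the method cannot set the step length, it can enforce a short step by offering a direction with a small slope. Let $q$ be a unit vector orthogonal to $g^0$ and to the current $y$, and let $\beta>0$. The \emph{probe along $q$ with slope $\beta$} uses
\[
p=q-\frac{\beta+g^Tq}{h^Th}\,h .
\]
Then $y^Tp=0$ and $g^Tp=-\beta$, so $p$ is admissible. We take $\lambda$ in eq.~\eqref{eq:ptilde} so large that $\|\tilde p-p\|\le\min\{\sigma/2,\beta/\|g\|\}$.

\begin{lemma}\label{lem:probe}
In a sequence of probes whose slopes add up to at most $\rho/(2\Lambda)$, all iterates are free and have norm at most $\rho$. Each step has the form
\begin{equation}\label{eq:probe}
s=\tau\tilde p,\qquad\|\tilde p-q\|\le\sigma,\qquad\beta/\Lambda\le\tau\le\Lambda\beta .
\end{equation}
\end{lemma}
\begin{proof}
We use induction, with the additional claim $\|h\|\ge\|h^0\|/(4\kappa)$. Before a probe, $|g^Tq|\le\|g-g^0\|\le\rho$, and so $\|p-q\|\le2\rho/\|h\|\le\sigma/2$. Hence $\|\tilde p-q\|\le\sigma$, $0.8\le\|\tilde p\|\le1.2$ and $\beta\le-g^T\tilde p\le2\beta$.

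From now on $s$, $y$, $g$ and $h$ are the quantities after the probe. Equations~\eqref{eq:ls} and~\eqref{eq:std} give
\[
(1-c_2)\beta\le\tilde p^Ty\le4\beta,\qquad \tau\|\tilde p\|^2/\kappa\le\tilde p^Ty\le\tau\|\tilde p\|^2 .
\]
This proves the bounds on $\tau$. In particular $\|s\|\le2\Lambda\beta$, so the iterates have norm at most $\rho$. Moreover $|s^Tg|\le2.5\beta\|s\|\le\rho\|s\|$. Write $g=h+\nu y$. Since $s^Ty\ge\|s\|\|y\|/\kappa$, multiplication by $s$ gives $|\nu|\|y\|\le\kappa(\rho+\|h\|)$. Therefore
\[
\|h^0\|-\rho\le\|g\|\le\kappa\rho+2\kappa\|h\|,
\]
and the additional claim follows from eq.~\eqref{eq:rho}.
\end{proof}

The quantity $u^Ty$ is an increment of the $1$-Lipschitz function
\[
\phi(w)=u^Tg(w).
\]
If $\phi$ is almost affine, three probes measure its slope, and a fourth can follow one of its level sets. Let $E$ be a three-dimensional subspace orthogonal to $g^0$. The \emph{four-probe rule} uses unit vectors $q_1,\dots,q_4\in E$, with resulting quantities $\tau_i$, $s_i$ and $y_i$. They are chosen in turn so that $q_1$ is orthogonal to the current $y$ and
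\begin{equation}\label{eq:four}
q_2\perp y_1,\qquad q_3\perp y_1,y_2,\qquad q_4=\sum_{i=1}^3\xi_iq_i\perp y_3,\quad\text{where}\quad\sum_{i=1}^3\xi_i\frac{u^Ty_i}{\tau_i}=0 .
\end{equation}

\begin{lemma}\label{lem:four}
Under the hypothesis of Lemma~\ref{lem:probe}, the four-probe rule is well defined. Let $\zeta=\eta/(90\kappa^3)$. If some vector $a$ satisfies
\begin{equation}\label{eq:affine}
|u^Ty_i-\tau_ia^Tq_i|\le\zeta\tau_i,\qquad i=1,\dots,4,
\end{equation}
then $|u^Ty_4|\le\eta\|s_4\|$.
\end{lemma}
\begin{proof}
Put $b_i=y_i/\tau_i$. Then $\|b_i\|\le1.2$ and $b_i^Tq_i\ge0.64/\kappa-1.2\sigma\ge0.4/\kappa$. The $3\times3$ matrix with entries $b_i^Tq_j$ is triangular, so its determinant is at least $(0.4/\kappa)^3$. Write $Q=[\,q_1\ q_2\ q_3\,]$ in an orthonormal basis of $E$. Hadamard's inequality for the projections of the $b_i$ on $E$ gives $|\det Q|\ge(3\kappa)^{-3}$. Thus $Q$ is nonsingular, and the two linear conditions on $\xi$ have a solution with $\|q_4\|=1$.

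The product of the two largest singular values of $Q$ is at most $\|Q\|_F^2/2=3/2$. Hence $\|Q^{-1}\|\le40.5\kappa^3$ and $\sum_i|\xi_i|\le71\kappa^3$. By eqs.~\eqref{eq:four} and~\eqref{eq:affine},
\[
|a^Tq_4|=\Big|\sum_{i=1}^3\xi_i\,(a^Tq_i-u^Tb_i)\Big|\le71\kappa^3\zeta .
\]
It follows that $|u^Ty_4|\le72\kappa^3\zeta\tau_4\le90\kappa^3\zeta\|s_4\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reset} in setting \textup{(A)}]
The subspace $E$ exists because $d\ge4$. Take $\sigma=\zeta/2$, and take $\rho$ according to eq.~\eqref{eq:rho} with $M\rho\le\zeta/3$. Apply the four-probe rule with all slopes equal to $\rho/(8\Lambda)$. With $A=\nabla^2f(0)$,
\[
\|y_i-\tau_iAq_i\|\le\|y_i-As_i\|+\|s_i-\tau_iq_i\|\le(1.2M\rho+\sigma)\tau_i\le\zeta\tau_i .
\]
So eq.~\eqref{eq:affine} holds with $a=Au$, and Lemma~\ref{lem:four} gives eq.~\eqref{eq:test}.
\end{proof}

\subsection{Memory and Precision}
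The method of Theorem~\ref{thm:acc} stores the point $z_j$, the direction $u$ and a fixed number of vectors from the current probes. Lemma~\ref{lem:vector} computes $v$ from a few inner products. Storage is thus $\mathcal O(d)$, and so is the arithmetic per iteration outside the line-search. The vectors use no Hessians and no gradients other than those at the iterates. Corollary~\ref{cor:cut} bounds iterations only, since it stores all cuts and computes centroids.

The matrices $H_k$ can be very ill-conditioned, and they need not approximate the inverse Hessian. For Theorem~\ref{thm:acc} with an exact search in (A), the probes can be taken shorter than $\min\{\|g\|/L,\,L/M\}$ by only a polynomial factor in $\kappa$. In (B) the reduction relative to $\|g\|/L$ is exponential in a power of $\kappa$. We make no claim about performance in floating-point arithmetic.

\section{Conclusion}
For strongly convex functions with a Lipschitz gradient in five or more variables, the secant equation does not prevent acceleration. With known constants $\mu$ and $L$, exact searches and suitable random vectors, a positive definite compact matrix with one pair attains the accelerated order in expectation. A known Lipschitz constant for the Hessian makes the vectors deterministic, already in four variables, and admits every strong Wolfe search at the cost of a factor $\log\kappa$.

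We have not determined whether deterministic vectors suffice without an assumption on the Hessian, or whether the factor $\log\kappa$ can be removed. It also remains open whether the same rate is possible with steps and matrices that suit finite precision.

\appendix
\section{Proof of Lemma~\ref{lem:reset} in Setting (B)}\label{app:B}
Now $\phi$ is only Lipschitz, and near the current iterate it may be far from affine at every scale. We first move to a random point and then probe at a random scale. The following lemma is an elementary case of quantitative differentiation (Dorronsoro \cite{Dor85}; see also Cheeger \cite{Che12}). We include its proof.

Let $K\subset\R^3$ be a cube and $m\ge2$ an integer. The cubes of level $j\ge0$ arise by dividing $K$ into $m^{3j}$ congruent cubes. Such a cube $C$, of side $\ell$, is \emph{flat} if some vector $a$ satisfies
\[
|\phi(x')-\phi(x)-a^T(x'-x)|\le21\ell/m\qquad\text{for all }x,x'\in C .
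\]

\begin{lemma}\label{lem:flat}
If $\phi$ is $1$-Lipschitz on $K$, then the volumes of the cubes that are not flat, summed over all levels, add up to at most $m^5\vol K$.
\end{lemma}
\begin{proof}
Let $a_C$ be the mean of $\nabla\phi$ over $C$, so that $\|a_C\|\le1$. These means form a martingale with respect to the levels. The orthogonality of its increments gives
\[
\sum_C\ \sum_{C'\text{ child of }C}\|a_{C'}-a_C\|^2\vol C'\le\vol K .
\]
If some child has $\|a_{C'}-a_C\|>1/m$, then $C$ contributes at least $m^{-5}\vol C$ to this sum. It remains to show that every other cube $C$ is flat.

Let $x,x'\in C$ differ only in the first coordinate, with $x_1<x_1'$. The row of children that leads from $x$ to $x'$ is a box. Its length $\ell'$ is at most $\ell$ and exceeds $x_1'-x_1$ by at most $2\ell/m$. The difference between the means of $\phi$ on the two end faces is $\ell'$ times the mean of $\partial_1\phi$ on the box, and is therefore within $\ell/m$ of $\ell'(a_C)_1$. The two face means are within $\sqrt3\ell/m$ of $\phi(x)$ and $\phi(x')$, respectively. Hence
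\[
|\phi(x')-\phi(x)-a_C^T(x'-x)|\le(3+2\sqrt3)\ell/m\le7\ell/m .
\]
For general $x$ and $x'$, change one coordinate at a time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reset} in setting \textup{(B)}]
Here $\Lambda=8\kappa$ and $\tilde p=p$. Since $d\ge5$, there is a three-dimensional subspace $E$ orthogonal to both $g^0$ and $y^0$. With $\zeta$ from Lemma~\ref{lem:four}, define
\[
\theta=\frac1{144\kappa^3},\qquad m=\Big\lceil\frac{88\Lambda^2}{\theta\zeta}\Big\rceil,\qquad J=\lceil24\kappa^3m^5\rceil,\qquad\sigma=\frac{m^{-J}}{27\kappa}.
\]
Take $\rho$ according to eq.~\eqref{eq:rho}, and put $\beta=\rho/(8\Lambda)$. Draw, independently and uniformly, a unit vector $q\in E$, a number $\beta'\in[\beta,2\beta]$ and a level $j\in\{0,\dots,J-1\}$. Let $\ell=4\kappa\beta m^{-j}$.

The method probes along $q$ with slope $\beta'$, and then applies the four-probe rule in $E$ with all slopes equal to $\theta\ell/(4\Lambda)$. Since $\theta\ell\le\beta$, the five slopes add up to less than $4\beta=\rho/(2\Lambda)$. Thus Lemma~\ref{lem:probe} applies.

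\emph{The random point.} The function $\psi(t)=q^T(g(tq)-g^0)$ vanishes at $0$, and its difference quotients lie in $[1/\kappa,1]$. Put $\hat\tau=\psi^{-1}(\beta')$ and $x_0=\hat\tau q$. Then $\beta\le\hat\tau\le2\kappa\beta$, and given $q$ the density of $\hat\tau$ is at most $1/\beta$. In polar coordinates we see that $x_0$ has density at most $1/(4\pi\beta^3)$ on $E$. It lies in a fixed cube $K\subset E$ with center $0$ and side $4\kappa\beta$. For every measurable $B\subset K$,
\begin{equation}\label{eq:density}
\Pr(x_0\in B)\le6\kappa^3\,\frac{\vol B}{\vol K}.
\end{equation}
The actual step $\tau p$ is close to $x_0$. Indeed, the exact search gives $p^T(g(\tau p)-g^0)=\beta'$, and so $|\psi(\tau)-\beta'|\le2.2\sigma\tau$. With $\tau\le16\kappa\beta$ we obtain
\begin{equation}\label{eq:near}
\|\tau p-x_0\|\le\sigma\tau+|\tau-\hat\tau|\le3.2\kappa\sigma\tau\le52\kappa^2\sigma\beta .
\end{equation}

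\emph{The random scale.} Let $C$ be the cube of level $j$ that contains $x_0$; its side is $\ell$. The level is independent of $x_0$. By Lemma~\ref{lem:flat} and eq.~\eqref{eq:density}, the probability that $C$ is not flat is at most $6\kappa^3m^5/J\le1/4$. The probability that $x_0$ is within $\theta\ell$ of the boundary of $C$ is at most $6\kappa^3\cdot6\theta=1/4$. With probability at least $1/2$ neither event occurs, and we assume this from now on.

\emph{The last four probes.} By eq.~\eqref{eq:probe}, $\theta\ell/(4\Lambda^2)\le\tau_i\le\theta\ell/4$. The points $x_i=x_{i-1}+\tau_iq_i$, $i=1,\dots,4$, therefore lie in $C$. By eqs.~\eqref{eq:probe} and~\eqref{eq:near}, each actual iterate is within
\[
52\kappa^2\sigma\beta+\sigma\theta\ell\le53\kappa^2\sigma\beta\le2\kappa\beta m^{-J}\le\frac{\ell}{2m}
\]
of the corresponding $x_i$. Since $C$ is flat and $\phi$ is $1$-Lipschitz on $\R^d$, there is a vector $a$ with
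\[
|u^Ty_i-\tau_ia^Tq_i|\le\frac{22\ell}m\le\frac{88\Lambda^2}{\theta m}\,\tau_i\le\zeta\tau_i,\qquad i=1,\dots,4 .
\]
Lemma~\ref{lem:four} gives eq.~\eqref{eq:test}.
\end{proof}

\section{Proof of Lemma~\ref{lem:reset} in Setting (C)}\label{app:C}
In high dimension the value of $\phi$ at a random point is almost determined by its distance from the origin. A second, much shorter random step hardly changes this distance. The argument is uniform in the step lengths, so it covers every strong Wolfe search.

\begin{proof}
Put $\sigma=d^{-1/2}$ and $\theta=\eta/(2\Lambda^2)$. The assumption on $d$ implies $\sigma\le1/(5\kappa)$. Take $\rho$ according to eq.~\eqref{eq:rho}, and put $\beta=\rho/(8\Lambda)$ and $\ell=\Lambda\beta$. We make two probes with slopes $\beta$ and $\theta\beta$. Before probe $i$ we draw a new Gaussian vector $x_i\sim\mathcal N(0,I/d)$. We use $q_i=Px_i/\|Px_i\|$, where $P$ projects on the orthogonal complement of $g^0$ and the current $y$.

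We have
\[
\|q_i-x_i\|\le\big|1-\|x_i\|^2\big|+2\|x_i-Px_i\| .
\]
Since $P$ is independent of $x_i$, the right-hand side has mean at most $3\sqrt{2/d}$. Thus $\E\|\tilde p_i-x_i\|\le6/\sqrt d$. Both $\tau_1$ and $\tau_2$ lie in $[0,\ell]$. The two iterates therefore differ from $\tau_1x_1$ and $\tau_1x_1+\tau_2x_2$ by at most
\[
X=\ell\big(\|\tilde p_1-x_1\|+\|\tilde p_2-x_2\|\big),\qquad\text{where}\qquad \E X\le12\ell/\sqrt d .
\]

The function $\Phi(t)=\E\,\phi(tx_1)$ is $1$-Lipschitz. For $a\in[0,\ell]^2$ let
\[
D(a)=\phi(a_1x_1+a_2x_2)-\Phi(\|a\|).
\]
By the Gaussian Poincar\'e inequality \cite[Theorem~3.20]{BLM13}, a $1$-Lipschitz function of an $\mathcal N(0,t^2I)$ vector has variance at most $t^2$. So $D(a)$ has mean zero and variance at most $2\ell^2/d$. Divide the square $[0,\ell]^2$ into $m^2$ equal cells, where $m=\lceil d^{1/4}\rceil$. The maximum of $|D|$ over their centers has mean at most $m\ell\sqrt{2/d}$. Within a cell, $D$ differs from its value at the center by at most $(\|x_1\|+\|x_2\|+2)\ell/(2m)$. Hence $\E\sup|D|\le5\ell d^{-1/4}$.

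Put $Z=2X+2\sup|D|$. Then $\E Z\le34\ell d^{-1/4}$ and
\[
|u^Ty_2|\le\sqrt{\tau_1^2+\tau_2^2}-\tau_1+Z\le\frac{\tau_2^2}{2\tau_1}+Z\le\frac{\eta\tau_2}4+Z,
\]
because $\tau_2/\tau_1\le\Lambda^2\theta$. By Markov's inequality and $\tau_2\ge\theta\beta/\Lambda$, with probability at least $1/2$ we have
\[
Z\le68\ell d^{-1/4}\le\frac{136\Lambda^4}{\eta\,d^{1/4}}\,\tau_2\le\frac{\eta\tau_2}2 .
\]
In that event $|u^Ty_2|\le0.75\eta\tau_2\le\eta\|s_2\|$.
\end{proof}

\end{document}
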